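# How Sharp Can a Transformer's Graph Filter Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastos et al. showed that a single attention map can equal a graph filter only if the filter passes the zero frequency, and asked how expressive transformers are in the spectral domain. We answer this question for transformers of any depth, with any node positional encoding, on all weighted graphs. The deciding quantity is the *steepness* $Q$ of the filter, its largest slope against $\log\frac{\lambda}{2-\lambda}$. At fixed accuracy and logarithmic precision, width $\Theta(Q^2)$ is necessary and sufficient, however large or dense the graph is. One encoding attains this width for all filters of a given steepness and frequency range. We also determine what is gained by adding graph convolutions. With $K$ hops, and amplification at most exponential in $K$, the optimal width is $Q^2/K^2$ up to logarithmic factors that do not involve the graph size. Finally, even with arbitrary attention maps, a stack of attention layers with bounded weights needs depth $\Omega(Q)$.

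## 1 Introduction

A spectral graph neural network (GNN) maps a signal $x$ to $f(L)x$, where $L$ is the normalized Laplacian and $f$ is a frequency response. Polynomial filters do this by repeated multiplication with $L$ (Defferrard et al., 2016). A vanilla transformer has no such operation. It sees the graph through a short positional encoding attached to each node, and moves information by global attention.

**Motivation:** Bastos et al. (2022) compared one attention map with one spectral convolution support. Since attention maps are row-stochastic, an exact match forces response 1 at frequency 0. They proposed FeTA, which adds a Chebyshev filtering module to attention, and left sharper bounds open. Their obstruction does not survive signed value weights or a residual connection, which can subtract one stochastic matrix from another. This leaves two questions. Which filters can a whole transformer express? How much does a filtering module add?

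**Contributions:** We answer both with upper and lower bounds.

- **Width law.** A transformer of width $w$ expresses the filters of steepness $O(\sqrt w)$, and no others. The lower bound holds for every node encoding, depth and nonlinearity.
- **Hop–width law.** With $K$ graph convolutions and amplification $e^{O(K)}$, the attainable steepness becomes $K\sqrt w$, up to logarithmic factors. Attention multiplies the effective order of a polynomial filter by $\sqrt w$.
- **Depth law.** Row-stochasticity forces $D$ attention layers to have weights of size $2^{\Omega(Q/D)}$, whatever relative encoding or mask they use.
- **An optimal encoding.** Two spectral sparsifiers, spread evenly over the tokens, attain the width law. They depend on the filter only through its steepness and frequency range.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the three laws, Section 5 describes the construction, and Section 6 applies the laws to standard filters. Section 7 concludes. All proofs are in the appendix.

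## 2 Related Work

**GNNs and Graph Transformers:** Balcilar et al. (2021) analyzed GNNs through their convolution supports, and Bastos et al. (2022) carried this view to attention. Specformer (Bo et al., 2023) builds filters from an explicit eigendecomposition. Cheng, Carin and Sra (2025) construct linear transformers for electric flows and heat kernels, and Yehudai et al. (2025) construct transformers for adjacency powers. These constructions read the raw graph and have width at least linear in its size. We allow a precomputed encoding and obtain widths independent of the graph size. Bechler-Speicher et al. (2026) and Flora et al. (2026) study the limits of particular encodings, whereas our width bounds hold for all node encodings. Routing by node identifiers, which we use, appears in Kim et al. (2022) and Sanford et al. (2024).

**Filters on Graphs:** Steepness is a two-sided version of the integral Lipschitz constant, which Gama et al. (2020) related to stability under relative perturbations. Srinivasa et al. (2020) and Krishnagopal (2026) show that sparsifiers preserve GNN layers and polynomial filters. Geisler et al. (2024) combine message passing with eigenvector-based filters. Our constructions use the sparsifiers of Batson et al. (2012), the sparsification of random-walk polynomials (Cheng et al., 2015), sparsifiers as preconditioners (Spielman and Teng, 2004), and Cayley filters (Levie et al., 2019). Paying only for the difference between an operator and a cheap approximation is also the idea of Low and Wiebe (2018) in Hamiltonian simulation.

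The closest lower bound is that of Carlson et al. (2019), who count regular graphs to show that an $\eta$-accurate sketch of $L$ needs $\Omega(n\log n/\eta^2)$ bits. We follow their counting strategy. However, our model needs only a coarse approximation of one nonlinear function of $L$, and it may also multiply by $L$ itself. To handle this we combine cell sampling (Panigrahy et al., 2010) with polynomial extrapolation. To our knowledge, none of the three laws was known.

## 3 Preliminaries and Problem Definition

**Graph filters:** A graph has nodes $1,\dots,n$, a symmetric nonnegative weight matrix $A$, and no isolated nodes. Put $N_{uv}=A_{uv}/\sqrt{\deg u\,\deg v}$ and $L=I-N$. A *filter* is a continuous function $f:[0,2]\to[-1,1]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. An accuracy $\varepsilon\in(0,1)$ is fixed throughout. Unless stated otherwise, $c$, $C$ and implied constants depend only on $\varepsilon$.

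**Steepness:** Let $\tau(\lambda)=\log\frac{\lambda}{2-\lambda}$ and

$$Q_\varepsilon(f)=\sup_{0<\lambda<\lambda'<2}\frac{\big(|f(\lambda)-f(\lambda')|-2\varepsilon\big)_+}{\tau(\lambda')-\tau(\lambda)}.$$

This is the largest slope of $f$ against $\tau$, ignoring ripples of amplitude $\varepsilon$. It is finite for every filter. For a band-pass filter it is comparable to the classical quality factor, the center frequency divided by the bandwidth, when the band lies in the lower half of the spectrum.

For $Q,\ell\ge1$, let $\mathcal F(Q,\ell)$ consist of the filters with $Q_{\varepsilon/2}(f)\le Q$ that vary by at most $\varepsilon/8$ on each of $[0,e^{-\ell}]$ and $[2-e^{-\ell},2]$. Thus $\ell$ counts frequency scales. Every filter lies in such a class with $Q=\max(1,Q_{\varepsilon/2}(f))$. Put $\Lambda=\ell+\log(2Q)$.

**Transformer:** An *encoding of precision $b$* assigns to each graph $G$ a matrix $P(G)$ of $b$-bit numbers, with one row per node. The state $X\in\mathbb R^{n\times w}$ starts as $[x,P(G),0]$. Each layer applies softmax attention and then a bilinear gated feed-forward map (Shazeer, 2020):

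$$X\leftarrow X+\sum_s \operatorname{softmax}\!\big(XW_q^s(XW_k^s)^\top\big)XW_v^sW_o^s,\qquad X\leftarrow X+(XW_1\odot XW_2)W_3 .$$

The *width* $w$ also bounds the total head dimension and the feed-forward dimension. The output is one column of $X$. The weights may depend on $n$ and $f$, but not on the graph.

**Hybrid models:** A *hop* multiplies a fixed set of columns of $X$ by $N$. A Chebyshev module of order $K$ uses $K$ hops. A *$K$-hop hybrid* interleaves $K$ hops with transformer layers or, for our lower bound, with any differentiable maps of the state.

We require that hops carry the signal, meaning that their input columns vanish when $x=0$. The states at $x=0$ then depend only on $P=P(G)$. By the chain rule, the Jacobian of the output at $x=0$ is

$$\Pi_P(N)=J_K\,\mathcal N\,J_{K-1}\cdots\mathcal N\,J_0,$$

where each $\mathcal N$ is a hop and the $J_i$ depend only on $P$. We call $\Pi_P(N)$ the *convolution support*. Its entries are polynomials of degree at most $K$ in the entries of $N$.

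The model has *gain* at most $B\ge1$ if $\|\Pi_P(N')\|\le B$ for every $P=P(G)$ and every symmetric $N'$ with $\|N'\|\le1$. For example, if all $\|J_i\|=O(1)$, then $\log B=O(K+1)$.

**Problem definition:** A model *expresses $f$ on $n$ nodes* if its output $y$ satisfies

$$\|y-f(L)x\|_2\le\varepsilon\|x\|_2$$

for every $n$-node graph and every $\|x\|_2\le1$. We ask for the least resources that make this possible.

## 4 Theoretical Foundations

We begin with transformers that see the graph only through the encoding.

**Theorem 4.1 (Width law).**

*(a) For all $Q,\ell\ge1$ and all $n$, there is an encoding of precision $O(\log n+\Lambda)$ with which every $f\in\mathcal F(Q,\ell)$ is expressed by a transformer of width $O(Q^2)$ and depth independent of $n$. Another encoding of the same precision gives width $O(Q^2\ell^2)$ and depth $O(Q\ell)$.*

*(b) Let $Q_{3\varepsilon}(f)\ge C$, and let $n$ be sufficiently large in terms of $f$ and $\varepsilon$. If any function of $(x,P(G))$ expresses $f$, where $P(G)$ has at most $w$ columns and precision $b$, then*

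$$wb\ge c\,Q_{3\varepsilon}(f)^2\log n .$$

At precision $O(\log n)$ and for $w\ge C$, the filters expressible at width $w$ on all large graphs therefore include those with $Q_{\varepsilon/2}\le c\sqrt w$, and all satisfy $Q_{3\varepsilon}=O(\sqrt w)$. Steepness is unchanged by $\lambda\mapsto2-\lambda$, so low-pass and high-pass filters obey the same bounds.

The exponent 2 has a simple source. The spectrum of a large random $d$-regular graph can be placed, apart from a vanishing fraction, in a window of $\tau$-length about $1/\sqrt d$ around any frequency. A filter of steepness well above $\sqrt d$ resolves this window. Its matrix then reveals a constant fraction of the edges, which costs $\Omega(d\log n)$ bits per node.

A hybrid can read the edges directly, so this argument does not apply to it. The next theorem shows how much that access saves.

**Theorem 4.2 (Hop–width law).**

*(a) Let $f\in\mathcal F(Q,\ell)$ and $1\le k\le Q$. For every $n$, the filter $f$ is expressed by a hybrid with precision $O(\log n+\Lambda)$, depth independent of $n$, and*

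$$w=O\big(\ell^2Q^2/k^2\big),\qquad K+\log B=O(k\Lambda^4).$$

*(b) Fix $f,K,B$, put $\kappa=1+K+\log B$, and suppose $Q_{3\varepsilon}(f)\ge C\kappa$. For all sufficiently large $n$, every $K$-hop hybrid of gain at most $B$ that expresses $f$ satisfies*

$$wb\ge c\,\big(Q_{3\varepsilon}(f)/\kappa\big)^2\log n .$$

*This remains true if $w$ counts only the encoding columns and the hops act on arbitrarily many channels.*

Suppose that $Q_{\varepsilon/2}(f)$ and $Q_{3\varepsilon}(f)$ are both of order $Q$. For a budget $\kappa\ge2$, Theorems 4.1 and 4.2 show that the optimal width is $1+Q^2/\kappa^2$, up to a factor $\Lambda^{O(1)}$.

For part (b), we show that a steep filter must identify many pairs of nodes at a distance much greater than $K$. A convolution support of degree $K$ retains an $e^{-O(K)}$ share of this ability after almost all edges are deleted. A counting argument shows that even this share determines a constant fraction of the edges. That information must come from the encoding.

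Relative encodings and masks can supply a number for every pair of nodes, which escapes the width bounds. To cover them, define an *attention stack of depth $D$ and weight $\beta$* by

$$Y_0=x,\qquad Y_{i+1}=\sum_s C_{i,s}Y_iW_{i,s},\qquad \sum_s\|W_{i,s}\|_{1\to1}\le\beta,$$

with output $Y_D\in\mathbb R^n$. Here $\|\cdot\|_{1\to1}$ is the largest absolute column sum. The matrices $C_{i,s}$ are row-stochastic, and may depend arbitrarily on the graph and continuously on $x$. Taking $C_{i,s}=I$ gives residual connections. The width and the number of heads are unrestricted.

**Theorem 4.3 (Depth law).** *If $Q_{3\varepsilon}(f)\ge9$, there is a graph with all weighted degrees equal on which every attention stack approximating $f$ to accuracy $\varepsilon$ satisfies*

$$\beta^D\ge\tfrac{\varepsilon}{3}\,2^{Q_{3\varepsilon}(f)/36}.$$

*Conversely, on every graph with equal weighted degrees, each $f\in\mathcal F(Q,\ell)$ is approximated to accuracy $\varepsilon$ with $\beta=O(1)$ and $D=O(Q\ell)$.*

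This is the form that the obstruction of Bastos et al. takes for many heads and layers. It excludes no filter, but a stack of bounded depth needs weights exponential in the steepness.

## 5 Warped Frequency Attention Network

### 5.1 Architecture Motivation

A narrow encoding cannot store a dense graph, but it can store a spectral sparsifier. Sparsifying $L$ and $2I-L$ introduces multiplicative errors, and taking logarithms makes them additive. We therefore filter in the warped frequency $\tau$.

### 5.2 Preliminaries for Architecture Design

Put $\gamma=e^{-\ell}$ and $\omega=\log\frac{2+\gamma}{\gamma}\le2\ell$, and define

$$M_\pm=\tfrac13\big((1+\gamma)I\pm N\big),\qquad H=\log M_--\log M_+ .$$

Then $H=\tau_\gamma(L)$ with $\tau_\gamma(\lambda)=\log\frac{\lambda+\gamma}{2-\lambda+\gamma}$, and $\|H\|\le\omega$. The first lemma says that it is enough to know $H$ to accuracy about $1/Q$.

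**Lemma 5.1.** *Let $\zeta=c_1\varepsilon^2/Q$ for a suitable absolute constant $c_1\le1/10$. For each $f\in\mathcal F(Q,\ell)$ there is a $2Q$-Lipschitz $F:\mathbb R\to[-1,1]$ such that $\|f(L)-F(H')\|\le3\varepsilon/4$ for every graph and every symmetric $H'$ with $\|H'-H\|\le\zeta$.*

The warped operator is itself, up to scale, a normalized adjacency matrix.

**Property 5.1.** *The matrix $-H/\omega$ is entrywise nonnegative and fixes $\pi=(\sqrt{\deg u})_u$.*

Hence the next lemma applies to both $\pm N$ and $H/\omega$. Here $|S|$ is the entrywise absolute value.

**Lemma 5.2.** *Let $S$ be symmetric with $|S|\pi\le\pi$ for a positive vector $\pi$. Let $\gamma',\eta\in(0,1]$ and $M=\frac13((1+\gamma')I+S)$. There is a symmetric $\widetilde M$ with $O(n/\eta^2)$ nonzero entries, each of $O(\log\frac{2n}{\gamma'\eta})$ bits, such that $e^{-\eta}M\preceq\widetilde M\preceq M$.*

A *program* is a fixed sequence of instructions on registers in $\mathbb R^n$. An instruction forms a linear combination with fixed coefficients, multiplies a register by one of $O(1)$ stored matrices, or performs a hop on a set of registers.

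**Lemma 5.3.** *Suppose a program has $r$ registers, $t$ instructions and $K$ hops, and each stored matrix has at most $\Delta n$ nonzero $b$-bit entries. Then it is simulated to any desired accuracy by a $K$-hop hybrid that is linear in $x$, with width $O(r+\Delta)$, depth $O(t)$ and precision $O(b+\log n)$. The accuracy is uniform when $N$ is replaced by any matrix of norm at most 1. The encoding depends only on the stored matrices.*

### 5.3 Architecture

**1. Sparse encoding:** Sparsify $M_\pm$, or $H$, and distribute the nonzero entries evenly among the tokens.

**2. Warping by attention:** Use the stored matrices to apply an approximation $H'$ of $H$. Each sparse product takes two attention layers, one to gather values and one to sum them.

**3. Filtering:** Without hops, apply a polynomial approximation of $F$ to $H'$. With hops, store only an approximation of accuracy about $k/Q$, and cut the spectrum into windows of that length. The stored matrix preconditions a resolvent of $H$ in each window. A Cayley filter of order $O(k)$ then resolves the window. All windows share the same hops.

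**Limitations:** The lower bounds are worst-case and asymptotic in $n$, with poor constants. The upper and lower bounds measure steepness at tolerances that differ by a factor of 6. Theorem 4.2(b) needs the gain bound and signal-carrying hops, so it does not cover every implementation of FeTA. Our constructions use node labels, exact arithmetic and attention logits that grow with $n$. We make no claim about training.

## 6 Results on Standard Filters

Table 1 follows from Theorem 4.1 and the calculations in Appendix A.8. We fix $\varepsilon\le1/10$, let $0<\lambda_c\le1$, and take $k$ large. The same entries hold for the mirrored filters $f(2-\lambda)$.

| Filter | Response | Steepness | Optimal width |
|---|---|---|---|
| Heat kernel | $e^{-t\lambda}$ | at most 1 | $O(1)$ |
| PageRank | $(1+t\lambda)^{-1}$ | at most 1 | $O(1)$ |
| $t$-step propagation | $(1-\lambda)^t$ | at most 1 | $O(1)$ |
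| Wavelet | $t\lambda e^{-t\lambda}$ | at most 1 | $O(1)$ |
| Butterworth low-pass | $(1+(\lambda/\lambda_c)^k)^{-1}$ | $\Theta(k)$ | $\Theta(k^2)$ |
| Gaussian band-pass | $e^{-k^2(\lambda/\lambda_c-1)^2}$ | $\Theta(k)$ | $\Theta(k^2)$ |
| Chebyshev polynomial | $T_k(1-\lambda)$ | $\Theta(k)$ | $\Theta(k^2)$ |

*Table 1: Width without hops. The constants do not depend on $t$ or $\lambda_c$.*

A band-pass wavelet needs only constant width, while a sharp low-pass filter is expensive. Long range is also cheap. For $t\ge2$, the first four filters have $\ell=O(\log t)$, so they can be expressed with width $O(\log^2t)$ and depth $O(\log t)$ on every graph.

## 7 Future Directions and Conclusion

The spectral expressiveness of a transformer is governed by steepness on a logarithmic frequency axis. Width $w$ resolves steepness $\sqrt w$, and $K$ stable hops multiply this by $K$, up to logarithmic factors. This gives a quantitative reason to combine attention with a filtering module.

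**What's Next?:** 1) Can the gain be removed from Theorem 4.2(b)? 2) Does the hop–width law extend to arbitrary nonlinear message passing? 3) Can width $O(Q^2)$ and depth $O(Q+\ell)$ be achieved together?

## A Appendix

### A.1 Known results

We use the classical theorems of Weierstrass, Jackson, Bernstein and Chebyshev on polynomials, the operator monotonicity of $\log$, and the following facts.

**(F1)** (Batson et al., 2012.) If $M=\sum_i v_iv_i^\top$ in dimension $n$ and $0<\eta\le1$, there are weights $a_i\ge0$, only $O(n/\eta^2)$ of them nonzero, with $M\preceq\sum_i a_iv_iv_i^\top\preceq e^{\eta}M$.

**(F2)** (Aleksandrov and Peller, 2010.) If $|F(s)-F(t)|\le a|s-t|^{1/2}$ on $\mathbb R$, then $\|F(X)-F(Y)\|\le C_0a\|X-Y\|^{1/2}$ for all symmetric $X,Y$, with $C_0$ absolute.

**(F3)** (Wormald, 1999; Friedman, 2008.) Fix $d\ge3$ and let $m\to\infty$ through even values. There are $m^{dm/2}e^{\pm O_d(m)}$ simple $d$-regular graphs on $m$ labeled nodes. The fraction whose girth exceeds any fixed number tends to a positive limit. The fraction with second largest eigenvalue at most $2\sqrt d$ tends to 1.

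**(F4)** Let $\mu$ be the spectral measure of the $d$-regular tree (McKay, 1981). Its support is $I_d=[-2\sqrt{d-1},2\sqrt{d-1}]$. For a $d$-regular graph $A$ on $m$ nodes, $\frac1m\operatorname{tr}p(A)=\int p\,d\mu$ whenever $\deg p$ is below the girth.

Put $\nu_r=d(d-1)^{r-1}$. The orthonormal polynomials of $\mu$ are $p_0=1$ and

$$p_r\big(2\sqrt{d-1}\,y\big)=\frac{(d-1)^{r/2}}{\sqrt{\nu_r}}\Big(U_r(y)-\frac{U_{r-2}(y)}{d-1}\Big),\qquad r\ge1,$$

where $U_r$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. In particular, $|p_r|\le2r$ on $I_d$. If the girth exceeds $2r$, then $p_r(A)=A_r/\sqrt{\nu_r}$, where $A_r$ is the indicator matrix of pairs at distance $r$.

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** On $[\gamma,2-\gamma]$ we have $\tau'\le2\tau_\gamma'$. Moving a frequency to the nearest point of this interval changes $f$ by at most $\varepsilon/8$ and does not increase $\tau_\gamma$-distances. Hence

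$$|f(\lambda)-f(\lambda')|\le\tfrac54\varepsilon+2Q\,|\tau_\gamma(\lambda)-\tau_\gamma(\lambda')|\qquad\text{on }[0,2].$$

Let $F(t)$ be $\frac58\varepsilon+\min_{\lambda'}\big(f(\lambda')+2Q|t-\tau_\gamma(\lambda')|\big)$, clipped to $[-1,1]$. This function is $2Q$-Lipschitz. At $t=\tau_\gamma(\lambda)$ the minimum lies in $[f(\lambda)-\frac54\varepsilon,f(\lambda)]$, so $\|f(L)-F(H)\|\le\frac58\varepsilon$.

Also $|F(s)-F(t)|\le\min(2,2Q|s-t|)\le2\sqrt{Q|s-t|}$. By (F2), $\|F(H')-F(H)\|\le2C_0\sqrt{Q\zeta}\le\varepsilon/8$ for small $c_1$. ∎

**Proof of Property 5.1.** Expanding the logarithms gives

$$-H=2\sum_{j\text{ odd}}\frac{N^j}{j(1+\gamma)^j}.$$

The coefficients are positive and sum to $\omega$. The matrix $N$ is nonnegative and fixes $\pi$. ∎

**Proof of Lemma 5.2.** The Schur test gives $\|S\|\le1$, so $\frac{\gamma'}3I\preceq M\preceq I$. The matrix $\operatorname{diag}(\pi)M\operatorname{diag}(\pi)$ is diagonally dominant with nonnegative diagonal. It is therefore a sum of matrices $vv^\top$ in which $v$ has at most two nonzero entries, and so is $M$.

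By (F1) and rescaling, some matrix with $O(n/\eta^2)$ nonzero entries lies between $e^{-2\eta/3}M$ and $e^{-\eta/3}M$. Round its entries symmetrically so that it changes by at most $\gamma'\eta/30$ in norm. The stated number of bits suffices. The change lies between $-\frac\eta{10}M$ and $\frac\eta{10}M$, so the result lies between $e^{-\eta}M$ and $M$. ∎

Apply the lemma with $S=H/\omega$ and $\gamma'=1$, and set $H_0=\omega(3\widetilde M-2I)$. Then $\|H_0-H\|\le3\omega\eta$. Thus, for any $a\in(0,1]$, we can achieve

$$\|H_0-H\|\le a\quad\text{with }O(n\ell^2/a^2)\text{ stored entries.}\tag{1}$$

**Proof of Lemma 5.3.** For each stored matrix, give every token $\lceil\Delta\rceil$ slots. Fill the slots with triples $(i,j,a)$, one for each nonzero entry $a$ in position $(i,j)$, and pad with $(1,1,0)$. The encoding of token $u$ contains $1,u,u^2$. For each slot $s$ it also contains $i_{us},i_{us}^2,j_{us},a_{us}$ and the count $m_{us}=|\{v:i_{vs}=u\}|$. Each register is one column.

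To multiply a register $y$ by the matrix, use two layers with one head per slot.

1. Head $s$ has logits $\Gamma(2j_{us}v-v^2)$ from $u$ to $v$. As $\Gamma\to\infty$, it copies $y_{j_{us}}$ into a scratch column at $u$. The feed-forward map multiplies this by $a_{us}$.
2. Head $s$ has logits $\Gamma(2u\,i_{vs}-i_{vs}^2)$. If $m_{us}>0$, it converges to the average of that scratch column over $\{v:i_{vs}=u\}$. The feed-forward map multiplies by $m_{us}$, sums over $s$, and clears the scratch columns. If $m_{us}=0$, the head contributes zero.

The limit is the exact product. Linear combinations are done by the feed-forward map, using the constant column. All logits and gates depend only on the encoding, so the model is linear in $x$. For fixed $n$ there are finitely many encodings, and hop matrices range over a compact set. The convergence as $\Gamma\to\infty$ is therefore uniform. ∎

### A.3 Proof of Theorem 4.1(a)

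By Jackson's theorem, there is a polynomial $p$ of degree $O(Q\ell)$ with $|p-F|\le\varepsilon/8$ on $[-\omega-1,\omega+1]$. By Lemma 5.1,

$$\|f(L)-p(H')\|\le\tfrac78\varepsilon\quad\text{for symmetric }H'\text{ with }\|H'-H\|\le\zeta.\tag{2}$$

Horner's rule evaluates $p(H')x$ with $O(1)$ registers and $O(Q\ell)$ products by $H'$.

For the first encoding, store $\widetilde M_\pm$ from Lemma 5.2 with $\eta=\zeta/4$. They have $O(nQ^2)$ nonzero entries and spectra in $[\gamma/9,1]$. Operator monotonicity gives $\|\log\widetilde M_\pm-\log M_\pm\|\le\eta$. Choose a polynomial $q$ within $\eta$ of $\log$ on $[\gamma/9,1]$. Then $H'=q(\widetilde M_-)-q(\widetilde M_+)$ is within $\zeta$ of $H$ and can be applied with $O(1)$ registers.

For the second encoding, take $H'=H_0$ from (1) with $a=\zeta$.

In both cases, Lemma 5.3 with simulation error $\varepsilon/8$ completes the proof. ∎

### A.4 Proof of Theorem 4.2(a)

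Put $\delta=k/Q$. Store $H_0$ from (1) with $a=\delta/10$, and store $\widetilde M_\pm$ with $\eta=1$. This takes $O(n\ell^2/\delta^2)$ entries. Every series below is truncated after $t=\lceil C\Lambda\rceil$ terms. Complex vectors are kept as pairs of registers.

**Step 1: applying $H$ accurately with $O(\Lambda^3)$ hops.** Let $M$ be $M_+$ or $M_-$. Put $J=\lceil\log_2(3/\gamma)\rceil$, $s_j=2^{-j}$ for $0\le j\le J$, and $s_{J+1}=0$. Telescoping gives

$$\log M=(\log2)I+\log\Big(I-\frac{I-M}2\Big)+\sum_{j=0}^J\log\Big(I-(s_j-s_{j+1})(M+s_j)^{-1}\Big).$$

Each matrix logarithm on the right has the form $\log(I-Y)$ with $0\preceq Y\preceq I/2$.

Choose a polynomial $z_j$ with $\frac16\le(u+s_j)z_j(u)\le\frac13$ on $[\gamma/9,1]$. The matrix $Z_j=z_j(\widetilde M)$ needs no hops and satisfies

$$\tfrac16(M+s_j)^{-1}\preceq Z_j\preceq(M+s_j)^{-1}.$$

So $V_j=Z_j^{1/2}(M+s_j)Z_j^{1/2}$ has spectrum in $[\frac16,1]$. Consequently

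$$\sum_{i<t}\big(I-Z_j(M+s_j)\big)^iZ_j=Z_j^{1/2}\,V_j^{-1}\big(I-(I-V_j)^t\big)Z_j^{1/2}$$

is symmetric and lies between $(1-(5/6)^t)(M+s_j)^{-1}$ and $(M+s_j)^{-1}$.

Substitute this sum for each resolvent, and truncate the power series of each logarithm. This defines a symmetric $H_1$ with $\|H_1-H\|=O(J(5/6)^t)\le\zeta$. Applying $H_1$ takes $O(Jt^2)=O(\Lambda^3)$ hops and $O(1)$ registers. Since $\zeta\le\delta/10$, we have $\|H_1-H_0\|\le\delta/5$.

**Step 2: resolvents of $H_1$ with $O(\Lambda^4)$ hops.** Let $|\operatorname{Im}z|=\delta$. Choose a polynomial $q_z$ with $|1-q_z(u)(u-z)|\le\frac14$ on $[-\omega-1,\omega+1]$. Then $\|q_z(H_0)\|\le\frac5{4\delta}$, and

$$X_z=I-q_z(H_0)(H_1-z)\quad\text{satisfies}\quad\|X_z\|\le\tfrac14+\tfrac5{4\delta}\cdot\tfrac\delta5=\tfrac12 .$$

Hence $(H_1-z)^{-1}=\sum_{i\ge0}X_z^iq_z(H_0)$. Truncation gives error $O(2^{-t}/\delta)$ and uses at most $t$ products by $H_1$.

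**Step 3: windows.** For integers $|j|\le\lceil(\omega+1)/\delta\rceil$, put $y_j=u/\delta-j$. The functions $(1-|y_j|)_+$ sum to 1 for $|u|\le\omega+1$. Therefore

$$F(u)=\sum_j\frac{F_j(y_j)}{1+y_j^2},\qquad F_j(y)=F(\delta(j+y))\,(1-|y|)_+\,(1+y^2).$$

Each $F_j$ is supported on $[-1,1]$, bounded by 1, and $O(k)$-Lipschitz. Under $y=\tan(\theta/2)$ it becomes an $O(k)$-Lipschitz periodic function of $\theta$. By Jackson's theorem it is within $\varepsilon/100$ of a trigonometric polynomial of degree $O(k)$.

We have $(1+y^2)^{-1}=\cos^2(\theta/2)$, $e^{\mathrm i\theta}=\frac{1+\mathrm iy}{1-\mathrm iy}$, and $\sum_j(1+y_j^2)^{-1}<5$. It follows that

$$\Big\|F(H_1)-\sum_j\sum_{|r|\le k'}a_{jr}\,\Omega_j^{\,r}\Big\|\le\frac\varepsilon{20},\qquad \Omega_j^{\pm1}=\pm2\mathrm i\delta\,(H_1-j\delta\pm\mathrm i\delta)^{-1}-I,$$

with $k'=O(k)$ and $|a_{jr}|\le2$. The $\Omega_j$ are unitary.

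Step 2 applies $\Omega_j^{\pm1}$ with error $O(2^{-t})$, and hence $\Omega_j^r$ with error $O(k2^{-t})$. The double sum then has error $O(\ell k^22^{-t}/\delta)\le\varepsilon/20$. Take the real part of the result. By Lemma 5.1, the total error is below $\frac78\varepsilon$.

**Step 4: resources.** Each of the $O(\ell/\delta)$ windows uses $O(1)$ registers and $O(k\Lambda^4)$ hops. Run the windows side by side, so that one hop serves all of them. Then $K=O(k\Lambda^4)$, and Lemma 5.3 gives width $O(\ell^2/\delta^2)$.

For the gain, replace $N$ by any matrix of norm at most 1. We have $\|Z_j\|\le3/\gamma$ and $\|q_z(H_0)\|\le2Q$. By the triangle inequality, the substitutes for $(M+s_j)^{-1}$, $H_1$ and $\Omega_j^{\pm1}$ have norms $e^{O(\Lambda^2)}$, $e^{O(\Lambda^3)}$ and $e^{O(\Lambda^4)}$ respectively. So $\log B=O(k\Lambda^4)$. ∎

### A.5 Hard graphs

Given $\lambda_0\in(0,2)$ and $d\ge3$, put $\rho=\min(\lambda_0,2-\lambda_0)$ and

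$$g(u)=f(\lambda_0-\rho u/d),\qquad |u|\le d .$$

We identify a simple graph with its adjacency matrix and with its edge set. For a $d$-regular graph $A$ on $m$ nodes, let $G(A)$ consist of two copies of $A$ with edge weight $\rho/d$, with corresponding nodes joined by an edge of weight $1-\rho$. All weighted degrees are 1, and the normalized adjacency matrix is

$$N(A)=\begin{pmatrix}\frac\rho dA&(1-\rho)I\\(1-\rho)I&\frac\rho dA\end{pmatrix}.$$

Let $V=\frac1{\sqrt2}\binom{I}{\pm I}$, with the plus sign exactly when $\lambda_0\le1$. Then $LV=V(\lambda_0I-\frac\rho dA)$, so

$$V^\top f(L)V=g(A).\tag{3}$$

To obtain exactly $n$ nodes, take $m$ even with $2\le n-2m\le5$. Put the remaining nodes in a fixed clique with weighted degrees 1, and extend $V$ by zero rows.

The next lemma shows that a steep filter correlates with distant pairs of nodes.

**Lemma A.1.** *Let $R\ge1$ and $d\ge3$ be integers with $Q_{3\varepsilon}(f)>5R\sqrt d$. There are $\lambda_0$, a polynomial $h=\sum_{r=R}^{R'}h_rp_r$ with $|h_r|\le2r$, and a number $g_0>2R'$ such that every $d$-regular graph $A$ on $m$ nodes with girth above $g_0$ satisfies*

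$$\|h(A)\|_*\le m,\qquad \operatorname{tr}h(A)g(A)\ge3\varepsilon m .$$

*Proof.* Choose $\lambda_0<\lambda_1$ such that, with $\delta=\tau(\lambda_1)-\tau(\lambda_0)$,

$$|f(\lambda_0)-f(\lambda_1)|>6\varepsilon+5R\sqrt d\,\delta.\tag{4}$$

Since $|f|\le1$, we have $3\varepsilon<1$ and $\delta<\frac2{5\sqrt d}$. Both $\log\frac{\lambda_1}{\lambda_0}$ and $\log\frac{2-\lambda_0}{2-\lambda_1}$ are at most $\delta$, so $\lambda_1-\lambda_0\le2\rho\delta$. Thus $f(\lambda_0)=g(0)$ and $f(\lambda_1)=g(u_1)$ with $|u_1|\le2d\delta\le\sqrt{d-1}$.

Suppose a polynomial $p$ of degree below $R$ is within $3\varepsilon$ of $g$ on $I_d$. Then $|p|\le2$ on $I_d$. For $|u|\le\sqrt{d-1}$, Bernstein's inequality gives

$$|p'(u)|\le\frac{2R}{\sqrt{3(d-1)}}\le\frac{2R}{\sqrt d}.$$

Hence $|g(0)-g(u_1)|\le6\varepsilon+4R\sqrt d\,\delta$, contradicting (4).

So the $L^\infty(\mu)$-distance from $g$ to the polynomials of degree below $R$ exceeds $3\varepsilon$. By duality, some $h\in L^1(\mu)$ orthogonal to these polynomials has

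$$\int|h|\,d\mu<1,\qquad\int hg\,d\mu>3\varepsilon .$$

We may take $h$ to be a polynomial. Indeed, approximate it in $L^1(\mu)$ by polynomials and remove their components along $p_0,\dots,p_{R-1}$, which tend to zero. Then $|h_r|=|\int hp_r\,d\mu|\le2r$.

Finally, approximate $|h|$ and $hg$ uniformly by polynomials on $[-d,d]$. By (F4), the two strict inequalities pass to normalized traces once the girth is large enough. ∎

### A.6 Proof of Theorem 4.3

Apply Lemma A.1 with $d=3$ and $R=\lfloor Q_{3\varepsilon}(f)/9\rfloor$. Take $G(A)$ for a cubic graph $A$ of girth above $g_0$.

Freeze the attention maps at their values for $x=0$, and let $\Pi$ be the resulting linear map. Letting $x\to0$ along rays gives $\|\Pi-f(L)\|\le\varepsilon$. Each layer increases the largest absolute entry by a factor of at most $\beta$. So the absolute row sums of $\Pi$ are at most $\beta^D$, and $M=V^\top\Pi V$ has $\sum_{u,v}|M_{uv}|\le m\beta^D$.

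By (F4), each entry of $h(A)$ has absolute value at most $\max_{r\ge R}2r\,2^{-r/2}\le5\cdot2^{-R/4}$. Lemma A.1 and (3) now give

$$2\varepsilon m\le\operatorname{tr}h(A)M\le5\cdot2^{-R/4}\,m\beta^D .$$

Since $R\ge Q_{3\varepsilon}(f)/9-1$, the lower bound follows.

For the converse, Property 5.1 shows that $-H/\omega$ is row-stochastic when all degrees are equal. Expand the polynomial $p(H)$ of (2) in Chebyshev polynomials of $-H/\omega$. The coefficients are bounded because $p$ is bounded. The three-term recurrence, with one extra column for the running sum, is an attention stack of weight $O(1)$ and depth $O(Q\ell)$. ∎

### A.7 Proofs of Theorems 4.1(b) and 4.2(b)

In this subsection $m\to\infty$ through even values, and constants in $O(m)$ may depend on every other parameter. Put $E=dm/2$. Let $\mathcal R_m$ be the set of $d$-regular graphs on $m$ labeled nodes with girth above $g_0$ and second largest eigenvalue at most $2\sqrt d$. By (F3),

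$$|\mathcal R_m|\ge m^Ee^{-O(m)}.\tag{5}$$

The number of sets of $j$ edges on $m$ nodes is at most

$$(em^2/j)^j=m^j(em/j)^j\le m^je^m.\tag{6}$$

The next lemma says that a short list containing even a $2^{-r}$ fraction of the pairs at distance $r$ saves a constant fraction of the description of the graph. It is essential that the saving does not depend on $r$.

**Lemma A.2.** *Let $c_0=10^{-8}/2$, $d\ge10^4$ and $1\le r<g_0/2$. Fix a list $\mathcal L$ of at most $2^r\nu_rm$ ordered pairs of nodes. At most $m^{(1-c_0)E}e^{O(m)}$ graphs in $\mathcal R_m$ have $2^{-r}\nu_rm$ or more listed pairs at distance $r$.*

*Proof.* Fix such a graph $A$. A directed path of length $r$ is *listed* if its pair of endpoints is in $\mathcal L$.

*Small edge sets contain few paths.* Let $Y\subseteq A$ have at most $10^{-8}E$ edges. Let $U$ be the set of nodes of $Y$-degree above $10^{-4}d$, so $|U|\le10^{-4}m$.

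Since $A\preceq\frac dm\mathbf 1\mathbf 1^\top+2\sqrt d\,I$, the $U\times U$ block of $A$ has norm at most $10^{-4}d+2\sqrt d$. By entrywise domination, so does that block of $Y$. The rest of $Y$ consists of the $U\times U^c$ block and the rows in $U^c$. By their row and column sums, each has norm at most $\sqrt{d\cdot10^{-4}d}=d/100$. Hence $\|Y\|\le d/20$, and $Y$ contains at most $m(d/20)^r$ directed paths of length $r$.

*Half of the edges predict many others.* Let $S$ contain each edge of $A$ independently with probability $1/2$. The number of listed paths inside $S$ has mean at least $4^{-r}\nu_rm\ge m(d/5)^r$. Its variance is $O(m)$, because there are $O(m)$ paths and each shares an edge with boundedly many others. For large $m$ it therefore exceeds $m(d/20)^r$ with probability at least $1/2$. In that case the listed paths inside $S$ cover more than $10^{-8}E$ edges.

Call an edge of $A$ *predicted* if it lies on a listed path whose other edges are all in $S$. We have shown that the expected number of predicted edges inside $S$ is at least $c_0E$. Whether an edge is predicted is independent of whether it belongs to $S$. So the expected number of predicted edges outside $S$ is the same. Fix $S$ for which the set $S'$ of these edges has size at least $c_0E$.

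*Encoding.* Describe $A$ by $S$, $S'$ and $S''=A\setminus(S\cup S')$. By (6), there are at most $m^{(1-c_0)E}e^{O(m)}$ choices of $(S,S'')$. Each edge of $S'$ joins a node at $S$-distance below $r$ from $u$ to a node at $S$-distance below $r$ from $v$, for some $(u,v)\in\mathcal L$. Given $S$, there are at most $d^{2r}|\mathcal L|=O(m)$ such candidate edges. This leaves $e^{O(m)}$ choices of $S'$. ∎

We now prove both lower bounds. For Theorem 4.1(b), set $K=0$ and $B=1$, so that $\kappa=1$.

**Parameters.** Put $\alpha=c_0/4$ and $\xi=\frac\varepsilon2(\alpha/4)^K$. Choose an integer $R=O(\kappa)$ such that

$$\frac{\xi}{4r^3}\ge2B\,2^{-r/2}\qquad\text{for all }r\ge R.\tag{7}$$

Let $d=\lfloor(Q_{3\varepsilon}(f)/6R)^2\rfloor$. The hypothesis gives $d\ge10^4$ when $C$ is large. Take $\lambda_0,h,g_0$ from Lemma A.1.

**Step 1: one encoding gives one polynomial.** Fix a value $P$ of the encoding for which

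$$\mathcal G=\{A\in\mathcal R_m:P(G(A))=P\}$$

is nonempty. We claim that there is a matrix polynomial $M(\cdot)$, of degree at most $K$ in the adjacency entries, such that

$$\|M(A)-g(A)\|\le2\varepsilon,\qquad\|M(A')\|\le B\qquad\text{for all }A'\subseteq A\in\mathcal G.\tag{8}$$

In Theorem 4.1(b), the model gives the same outputs on all graphs $G(A)$ with $A\in\mathcal G$. By (3), the constant $M=g(A_*)$ works for any $A_*\in\mathcal G$.

In Theorem 4.2(b), take $M(A')=V^\top\Pi_P(N(A'))V$. Here $N(A')$ is given by the formula in A.5, without renormalizing degrees. Differentiating at $x=0$ gives $\|\Pi_P(N(A))-f(L)\|\le\varepsilon$, which proves the first inequality. The matrix $N(A')$ is symmetric and nonnegative with row sums at most 1. So $\|N(A')\|\le1$, and the gain bound gives the second.

**Step 2: deleting most edges.** Fix $A\in\mathcal G$. Let $A^{(p)}$ retain each edge independently with probability $p$, and put

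$$\varphi(p)=\mathbb E\operatorname{tr}\big(h(A)\,M(A^{(p)})\big).$$

This is a polynomial in $p$ of degree at most $K$. Lemma A.1 and (8) give $\varphi(1)\ge\varepsilon m$. By the extremal growth of Chebyshev polynomials,

$$|\varphi(1)|\le T_K(2/\alpha-1)\max_{[0,\alpha]}|\varphi|\le(4/\alpha)^K\max_{[0,\alpha]}|\varphi| .$$

Hence $|\varphi(p)|\ge2\xi m$ for some $p\le\alpha$.

The trace is always at most $Bm$ in absolute value. By Hoeffding's inequality, $A^{(p)}$ has more than $2\alpha E$ edges with probability at most $e^{-2\alpha^2E}$. So for large $m$ there is $A'\subseteq A$, with at most $2\alpha E$ edges, such that $M'=M(A')$ satisfies

$$|\operatorname{tr}h(A)M'|\ge\xi m .$$

**Step 3: extracting a list.** We have $h(A)=\sum_{r=R}^{R'}h_rA_r/\sqrt{\nu_r}$ with $|h_r|\le2r$. Since $\sum_r r^{-2}<2$, some $r\in[R,R']$ satisfies

$$|\operatorname{tr}A_rM'|\ge\frac{\xi}{4r^3}\,m\sqrt{\nu_r}\ge2B\,2^{-r/2}\,m\sqrt{\nu_r},\tag{9}$$

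where the last inequality is (7). Define

$$\mathcal L=\big\{(u,v):|M'_{uv}|\ge B\,2^{-r/2}/\sqrt{\nu_r}\big\}.$$

Since $\|M'\|_F^2\le B^2m$, we have $|\mathcal L|\le2^r\nu_rm$.

There are $\nu_rm$ ordered pairs at distance $r$, so the unlisted ones contribute at most $B2^{-r/2}m\sqrt{\nu_r}$ to (9). If $Z$ of these pairs are listed, they contribute at most $\sqrt Z\cdot B\sqrt m$ by Cauchy–Schwarz. Therefore $Z\ge2^{-r}\nu_rm$.

**Step 4: counting.** For fixed $P$, the list is determined by $(A',r)$. By (6), this pair has at most $m^{c_0E/2}e^{O(m)}$ possible values. Applying Lemma A.2 to each value gives

$$|\mathcal G|\le m^{(1-c_0/2)E}e^{O(m)}.$$

The encoding takes at most $2^{nwb}$ values. Comparing with (5),

$$2^{nwb}\ge m^{c_0E/2}e^{-O(m)}.$$

Since $E=dm/2$ and $m\ge n/3$, for large $n$ this yields

$$wb=\Omega(d\log n)=\Omega\big((Q_{3\varepsilon}(f)/\kappa)^2\log n\big).\qquad∎$$

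### A.8 The entries of Table 1

For differentiable $f$, the mean value theorem gives

$$Q_{\varepsilon/2}(f)\le\sup_\lambda\tfrac12\lambda(2-\lambda)|f'(\lambda)|.$$

This is at most 1 for the first four filters and $O(k)$ for the last three. For $t\ge2$ the first four are $t$-Lipschitz, so $\ell=O(\log t)$ suffices.

For large $k$, each of the last three varies by at least $0.8$ on $[\lambda_c(1-4/k),\lambda_c(1+4/k)]$, where $\lambda_c=1$ for the Chebyshev polynomial. This interval has $\tau$-length $O(1/k)$. Since $6\varepsilon\le0.6$, we obtain $Q_{3\varepsilon}(f)=\Omega(k)$. ∎
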